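# THE PARAMETERIZED THREE-OPERATOR SPLITTING ALGORITHM WITH $\alpha_k=2-c/k$: EXACT RATES AND LEAST NORM SOLUTIONS OF CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterized three-operator splitting algorithm of Zhang and Chen reaches the least norm solution through two nested limits, under a constraint qualification. We study the same iteration with the moving parameter $\alpha_k=2-c/k$, a constant stepsize $\gamma$ and a constant relaxation $\lambda$ in the usual range. For convex problems in Hilbert space whose optimality inclusion has a solution, and for every $c>0$, the primal iterates converge strongly to the least norm solution and the governing sequence converges weakly. No constraint qualification or growth condition is needed, and the regularized inclusions may all be unsolvable. The parameter also accelerates the method. The worst-case last-iterate residual has exact order $k^{-\min\{1,(2+\kappa)/4\}}$, where $\kappa=\lambda\gamma c$, and for $\kappa>2$ the residual is $o(1/k)$ on each problem. The convergence theorem fails for every other power law $2-c/k^p$, and both it and the acceleration fail for general monotone operators.

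**Keywords.** Acceleration; Last-iterate rate; Least norm solution; Three-operator splitting; Tikhonov regularization.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $I$ is its identity. For a maximally monotone operator $A$, we write $Zer(A)$ for its set of zeros and $J_A=(I+A)^{-1}$ for its resolvent. An operator $C$ is $\beta$-cocoercive if $\langle x-y,Cx-Cy\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y$. We are concerned with the inclusion
$$0\in Ax+Bx+Cx \tag{1.1}$$
in the convex case $A=\partial f$, $B=\partial g$, $C=\nabla h$, where it expresses the minimization of $\Phi=f+g+h$.

In 2017, Davis and Yin [1] introduced the iteration
$$x_k=J_{\gamma B}z_k,\qquad y_k=J_{\gamma A}(2x_k-z_k-\gamma Cx_k),\qquad z_{k+1}=z_k+\lambda(y_k-x_k). \tag{1.2}$$
It converges weakly whenever (1.1) has a solution, and its residual $\|y_k-x_k\|$ is $o(k^{-1/2})$. Even for two convex sets, the exponent cannot be improved [2] and strong convergence can fail [3].

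In 2021, extending the parameterized Douglas–Rachford algorithm of Wang and Wang [4], Zhang and Chen [5] replaced the middle step by
$$y_k=J_{\gamma A}\big([2-\gamma(2-\alpha)]x_k-z_k-\gamma Cx_k\big). \tag{1.3}$$
For fixed $\alpha<2$, this solves $0\in(A+B+C+(2-\alpha)I)x$ under a constraint qualification. The least norm solution of (1.1) appears in a second limit $\alpha\to2$. Convergence of the governing variable $z$ in that limit is a hypothesis in [5, Theorem 3.2(2)].

It is natural to let $\alpha$ tend to $2$ during a single run. The difficulty is that (1.3) regularizes $x_k$ but not the dual part $z_k-x_k$. The iteration map is therefore not a contraction in general, and without a constraint qualification it may have no fixed point to track.

We prove the following for $\alpha_k=2-c/k$ and $0<\lambda<2-\gamma/(2\beta)$, assuming that the problem is convex and that (1.1) has a solution. Put $\kappa=\lambda\gamma c$.

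1. The sequences $x_k$ and $y_k$ converge strongly to the least norm solution, and $z_k$ converges weakly (Theorem 3.1). Any strongly convex function with Lipschitz gradient may replace the squared norm.
2. The worst-case residual has exact order $k^{-\min\{1,(2+\kappa)/4\}}$ (Theorem 3.2 and Example 5.1). Thus every $c>0$ improves the exponent of (1.2), and order $1/k$ is reached exactly when $\kappa\ge2$. For $\kappa>2$, the residual and the split objective error are $o(1/k)$.
3. Statement 1 fails for $\alpha_k=2-c/k^p$ whenever $0<p\ne1$. Statements 1 and 2 both fail for general monotone operators (Examples 5.2 and 5.3).

Other methods have some of these properties. Anchoring the whole variable $z_k$ gives strong convergence [6] and a residual $O(1/k)$ [7, 8]. However, it selects the least norm *fixed point*: for $g(x)=x=-f(x)$ and $h=0$ on $\mathbb R$, it returns $-\gamma$ instead of $0$. Nearest primal-dual solutions can be computed by acting on both variables in a product space [9, 10]. The fast Krasnosel'skiĭ–Mann method [11] has residual $o(1/k)$, with weak convergence to an unspecified solution.

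The closest work concerns regularization of the primal variable alone. For the primal-dual dynamics in [12], convergence of the whole trajectory to the least norm solution is obtained under the assumption that it eventually stays inside or outside a certain ball. The diagonal methods of [13, 14] allow more general operators and outer problems than we do. They use a summability condition of Attouch–Czarnecki type [15] to obtain weak convergence of iterates or averages, and at the schedule $c/k$ the residual bound in [14] is $O(\sqrt{\log k}/k)$.

Our main tool is an inequality between two arbitrary times of the iteration. It shows that, on average and at every time scale, the dual variable moves no more than the primal one. Damping the primal variable therefore damps both, at half the rate. This is a nonsmooth analogue of the equipartition of energy in an oscillator. Using iterates as comparison points is familiar from last-iterate analyses such as [16], and the threshold $\kappa=2$ resembles the damping threshold in [17].

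Section 2 collects auxiliary facts. Section 3 contains the algorithm and the main theorems, and Section 4 derives a primal-dual version. Section 5 gives the examples that establish sharpness.

## 2. PRELIMINARIES

**Lemma 2.1.** [18] *If $h$ is convex and $C=\nabla h$ is $1/\beta$-Lipschitz, then $C$ is $\beta$-cocoercive and*
$$h(y)\ge h(x)+\langle Cx,y-x\rangle+\tfrac\beta2\|Cy-Cx\|^2\qquad(x,y\in H).$$

**Lemma 2.2.** [18] *If $A$ is maximally monotone, $u_k\in Ax_k$, $x_k\to x$ and $u_k\rightharpoonup u$, then $u\in Ax$.*

**Lemma 2.3.** (Opial; see [18]) *Let $\Omega\subset H$ be nonempty. If $\|z_k-z\|$ converges for every $z\in\Omega$ and all weak cluster points of $\{z_k\}$ lie in $\Omega$, then $\{z_k\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.4.** *If $Z=Zer(\partial f+\partial g+\nabla h)$ is nonempty, then $Z=\operatorname{argmin}\Phi$.*

*Proof.* Clearly $Z\subset\operatorname{argmin}\Phi$. At a point of $Z$, choose subgradients of $f,g,h$ with sum zero. At any minimizer $x$, the three subgradient inequalities add up to an equality, so each is an equality. The same vectors are therefore subgradients at $x$. $\square$

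For pairs $(x_r,u_r)$ in the graph of $\partial g$, put $z_r=x_r+u_r$ and
$$b(r,s)=g(x_s)-g(x_r)-\langle u_r,x_s-x_r\rangle\ge0,$$
$$X(r,s)=\tfrac12\|x_s-x_r\|^2+b(r,s),\qquad U(r,s)=\tfrac12\|u_s-u_r\|^2+b(r,s).$$
The quantities $X$ and $U$ are Bregman distances of the Moreau envelopes of $g^*$ and $g$.

**Lemma 2.5.** *We have $b(r,s)+b(s,r)=\langle x_s-x_r,u_s-u_r\rangle$ and*
$$X(s,r)+U(r,s)=\tfrac12\|z_s-z_r\|^2, \tag{2.1}$$
$$U(r,t)=U(r,s)+U(s,t)+\langle u_s-u_r,z_t-z_s\rangle, \tag{2.2}$$
$$X(r,t)=X(r,s)+X(s,t)+\langle z_s-z_r,x_t-x_s\rangle. \tag{2.3}$$

*Proof.* Expand the squares and use $b(r,t)-b(r,s)-b(s,t)=\langle u_s-u_r,x_t-x_s\rangle$. $\square$

## 3. ALGORITHM AND CONVERGENCE ANALYSIS

### 3.1. The algorithm and two basic inequalities

We work under the following conditions.

Condition (i) $A=\partial f$ and $B=\partial g$, where $f,g$ are proper, convex and lower semicontinuous.

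Condition (ii) $C=\nabla h$ is $1/\beta$-Lipschitz, $h$ is convex, and $Z=Zer(A+B+C)\neq\emptyset$.

Condition (iii) $F=\nabla\omega$ is $L$-Lipschitz and $\omega$ is $1$-strongly convex.

By Lemma 2.4, $\omega$ has a unique minimizer $x^*$ on $Z$. Define
$$\Omega=\{x^*+\gamma u:\ u\in Bx^*,\ -u-Cx^*\in Ax^*\}\ne\emptyset .$$

**Algorithm 3.1. Initialization:** Choose $\gamma>0$, $0<\lambda<2-\gamma/(2\beta)$ and $c>0$, and put $\varepsilon_k=c/k$. Choose an integer $k_0\ge1$ with $\gamma\varepsilon_{k_0}\le\frac12$, and a point $z_{k_0}\in H$.

**Iterative steps:** For $k\ge k_0$:

**Step 1.** $x_k=J_{\gamma B}z_k$.

**Step 2.** $y_k=J_{\gamma A}(2x_k-z_k-\gamma Cx_k-\gamma\varepsilon_kFx_k)$.

**Step 3.** $z_{k+1}=z_k+\lambda(y_k-x_k)$.

**Remark 3.1.** For $\omega=\frac12\|\cdot\|^2$, this is (1.3) with $\alpha_k=2-c/k$, and $x^*$ is the least norm solution. The range of $(\gamma,\lambda)$ is the one known for (1.2); see [19].

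Replacing $f,g,h,c,\beta$ by $\gamma f,\gamma g,\gamma h,\gamma c,\beta/\gamma$, we take $\gamma=1$ in the proofs of this section. Put
$$u_k=z_k-x_k\in Bx_k,\qquad d_k=y_k-x_k,\qquad e_k=\varepsilon_kFx_k,\qquad \tau_k=\lambda\varepsilon_k=\kappa/k\le\lambda/2,$$
$$a_k=-u_k-Cx_k-e_k-d_k\in Ay_k. \tag{3.1}$$

Fix $z_*=x^*+u_*\in\Omega$. We treat $*$ as an additional index, with $x_*=y_*=x^*$, $d_*=e_*=0$, $\varepsilon_*=\tau_*=0$ and $*+1=*$. Then (3.1) also holds for $k=*$. Set
$$R_n=\|Fx^*\|+\max_{k_0\le k\le n}\|z_k-z_*\|,\qquad R=R_{k_0},$$
$$\eta_k=\|d_k\|^2+R_k^2/k^2,\qquad\eta_*=0 .$$

The letters $K$ and $\nu$ denote positive constants depending only on $\gamma/\beta,\lambda,\kappa,k_0,L$ and, in Lemma 3.3, on the exponents. The value of $K$ may change from line to line. Since resolvents are nonexpansive, each of $\|d_k\|$, $\|Fx_k\|$, $\|a_k-a_*\|$ and $R_{k+1}$ is at most $KR_k$.

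For two indices $r,s$, we write $\delta x=x_s-x_r$, $\delta C=Cx_s-Cx_r$, and so on.

**Lemma 3.1.** *Let $\Theta(r,s)=\|\delta d\|^2+\|\delta C\|^2+\langle\delta x,\delta u\rangle$. For all indices $r,s$,*
$$\|z_{s+1}-z_{r+1}\|^2+\nu\Theta(r,s)+\lambda\langle\delta x,\delta u\rangle\le\|\delta z\|^2-2\lambda\langle\delta e,\delta x\rangle+K\|\delta e\|^2. \tag{3.2}$$
*Moreover, $R_n^2\le KR^2\log(n+1)$.*

*Proof.* Insert (3.1) in $\langle\delta a,\delta x+\delta d\rangle\ge0$ and use cocoercivity. This gives
$$\begin{aligned}\frac{\|\delta z+\lambda\delta d\|^2-\|\delta z\|^2}{2\lambda}\le{}&-\langle\delta x,\delta u\rangle-\langle\delta e,\delta x+\delta d\rangle\\&-\Big[(1-\tfrac\lambda2)\|\delta d\|^2+\langle\delta C,\delta d\rangle+\beta\|\delta C\|^2\Big].\end{aligned}$$
The bracket is positive definite because $4\beta(1-\lambda/2)>1$. Young's inequality for $\langle\delta e,\delta d\rangle$ now gives (3.2).

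Take $r=*$, and note that $\langle Fx_k,x_k-x^*\rangle\ge-\frac14\|Fx^*\|^2$. Then
$$\|z_{k+1}-z_*\|^2\le(1+K/k^2)\|z_k-z_*\|^2+KR^2/k,$$
which proves the second claim. $\square$

The next lemma is where the functions $f,g,h$ enter. Define
$$\ell_k=\lambda\big[f(y_k)+g(x_k)+h(x_k)-\langle a_k,d_k\rangle-\min\Phi\big],\qquad N_k=\omega(x_k)-\omega(x^*),$$
and put $X_k=X(k,*)$, $U_k=U(*,k)$. Thus $\ell_*=N_*=0$ and $X_k+U_k=\frac12\|z_k-z_*\|^2$.

**Lemma 3.2.** (Two-time inequality) *For all indices $r,s$,*
$$\begin{aligned}&\ell_r-\ell_s+\tau_r(N_r-N_s)+U(r,s+1)-U(r,s)\\&\qquad+X(r+1,s)-(1-\tau_r)X(r,s)\le K(\eta_r+\eta_s).\end{aligned} \tag{3.3}$$
*Furthermore,*
$$\ell_k+\tau_kN_k+X_{k+1}-(1-\tau_k)X_k\le K\eta_k, \tag{3.4}$$
$$U_{k+1}-U_k\le\ell_k+K\eta_k, \tag{3.5}$$
$$|\ell_k|\le KR_k\big(\|d_k\|+\|x_k-x^*\|/k\big). \tag{3.6}$$

*Proof.* Add the subgradient inequality for $f$ at $y_r$, the definition of $b(r,s)$, and the inequality of Lemma 2.1 at $x_r$. By (3.1), the result is
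$$\ell_s-\ell_r\ge\lambda\Big[\langle a_r-a_s,d_s\rangle+\langle d_r+e_r,x_r-x_s\rangle+b(r,s)+\tfrac\beta2\|\delta C\|^2\Big]. \tag{3.7}$$
Taking $r=*$ and then $s=*$ proves (3.6).

Next, $a_r-a_s=\delta u+\delta C+\delta e+\delta d$, and Young's inequality gives
$$\langle\delta C+\delta e+\delta d,d_s\rangle+\tfrac\beta2\|\delta C\|^2\ge-K(\eta_r+\eta_s).$$
By Lemma 2.5,
$$\lambda\langle\delta u,d_s\rangle\ge U(r,s+1)-U(r,s)-K\eta_s,$$
$$\lambda\langle d_r,x_r-x_s\rangle\ge X(r+1,s)-X(r,s)-K\eta_r .$$
Strong convexity of $\omega$ and $\tau_r\le\lambda$ give
$$\lambda\langle e_r,x_r-x_s\rangle+\lambda b(r,s)\ge\tau_r\big(N_r-N_s+X(r,s)\big).$$
These four estimates turn (3.7) into (3.3). Its cases $s=*$ and $r=*$ are (3.4) and (3.5). $\square$

### 3.2. Convergence analysis

Define weights by $\Gamma_{k_0-1}=1$ and $\Gamma_{k-1}=(1-\tau_k)\Gamma_k$. Then $K^{-1}k^\kappa\le\Gamma_k\le Kk^\kappa$ for $k\ge k_0$, and telescoping gives
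$$\sum_{r=k_0}^s\tau_r\Gamma_r=\Gamma_s-1,\qquad\sum_{r=k_0}^s\Gamma_r=\frac{(s+1)\Gamma_s-k_0}{1+\kappa}. \tag{3.8}$$

**Lemma 3.3.** (Damping at every time scale) *Let $0\le\theta<2$ and $\theta\le\kappa$. Then, for $k_0\le n-j<n$,*
$$\|z_n-z_{n-j}\|^2\le KR_n^2(j/n)^\theta, \tag{3.9}$$
*and, for $n\ge k_0$,*
$$\|d_n\|^2\le KR_n^2\,n^{-1-\theta/2}. \tag{3.10}$$

*Proof.* Fix a lag $j\ge1$ and put $s_0=2k_0j$. For $s\ge s_0$, let $E_s=\|z_s-z_{s-j}\|^2$, and let $\delta$ refer to the pair $(s-j,s)$. We have
$$\delta e=\varepsilon_s(Fx_s-Fx_{s-j})+(\varepsilon_s-\varepsilon_{s-j})Fx_{s-j},\qquad|\varepsilon_s-\varepsilon_{s-j}|\le Kj/s^2 .$$
Since $\sqrt{E_s}\le2R_s$ and $2\tau_s\le\lambda$, inequality (3.2) yields
$$E_{s+1}+\nu\|\delta d\|^2+2\tau_s\big(\|\delta x\|^2+\langle\delta x,\delta u\rangle\big)\le\big(\sqrt{E_s}+KjR_s/s^2\big)^2. \tag{3.11}$$
The case $j=1$ shows that
$$\|d_s\|\le\|d_{s-1}\|+KR_s/s^2\qquad(s\ge2k_0). \tag{3.12}$$

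Estimate (3.9) is trivial for $\theta=0$. Assume it holds for some $\theta\in[0,2)$, and put
$$\theta'=\tfrac12+\tfrac34\theta,\qquad\text{so that}\qquad\theta<\theta'\le1+\tfrac\theta2 .$$
We prove (3.10) for $\theta$, and then (3.9) for every exponent $\theta_1<\theta'$ with $0\le\theta_1\le\kappa$. Since $\theta'-\theta=(2-\theta)/4$, finitely many repetitions prove the lemma. By the assumption, the right side of (3.11) is at most $E_s+KR_s^2s^{-1}(j/s)^{\theta'}$.

*Step 1: the residual.* We may assume $n\ge16k_0^2$. Let $i=\lfloor\sqrt n\rfloor$. For each $1\le j\le i$, summing (3.11) gives
$$\sum_{n/2\le s\le n}\|d_s-d_{s-j}\|^2\le KR_n^2n^{-\theta/2}.$$
Combine this with (3.9) and the identity
$$d_s=\frac{z_s-z_{s-i}}{\lambda i}+\frac1i\sum_{j=1}^i(d_s-d_{s-j}).$$
We obtain $\sum_{n/2\le s\le n}\|d_s\|^2\le KR_n^2n^{-\theta/2}$. Hence some $t\in[n/2,n]$ satisfies $\|d_t\|^2\le KR_n^2n^{-1-\theta/2}$. By (3.12), $\|d_n\|\le\|d_t\|+KR_n/n$, and (3.10) follows.

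*Step 2: equipartition.* Fix $j$ and $n>s_0$; for $n\le s_0$, (3.9) is trivial with any exponent. For $s_0\le s\le n$, put
$$G_s=\sum_{i=1}^j\sum_{r=s-i}^{s-1}\ell_r-\sum_{r=s-j}^{s-1}U(r,s).$$
For $s-j\le r\le s$, Lemma 2.5 and (3.9) give
$$|X_s-X_r|+|U_s-U_r|+|N_s-N_r|+U(r,s)\le KR_n\|z_s-z_r\|\le KR_n^2(j/s)^{\theta/2}.$$
By Step 1, also $\eta_r\le KR_n^2s^{-1-\theta/2}$. Summing (3.4) and (3.5) therefore bounds each inner sum $\sum_{r=s-i}^{s-1}\ell_r$ in absolute value by $KR_n^2(j/s)^{\theta/2}$. Consequently
$$|G_s|\le KR_n^2\,s\,(j/s)^{\theta'}. \tag{3.13}$$

For $s<n$, sum (3.3) over $r=s-j,\dots,s-1$ and discard the nonnegative terms $\tau_rX(r,s)$. The result is
$$G_s-G_{s+1}+U(s-j,s+1)-U(s,s+1)-X(s-j,s)\le KR_n^2(j/s)^{1+\theta/2}.$$
By (2.2), the difference of the two $U$-terms is $U(s-j,s)+\lambda\langle\delta u,d_s\rangle$. By (3.9) and (3.10), $|\langle\delta u,d_s\rangle|\le KR_n^2(j/s)^{\theta'}$. Since $b$ cancels in $U(s-j,s)-X(s-j,s)$, we obtain
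$$\tfrac12\big(\|\delta u\|^2-\|\delta x\|^2\big)\le G_{s+1}-G_s+KR_n^2(j/s)^{\theta'}. \tag{3.14}$$

*Step 3: a better exponent.* We have
$$E_s=2\big(\|\delta x\|^2+\langle\delta x,\delta u\rangle\big)+\|\delta u\|^2-\|\delta x\|^2.$$
Thus (3.11) and (3.14) give
$$E_{s+1}\le(1-\tau_s)E_s+2\tau_s(G_{s+1}-G_s)+KR_n^2s^{-1}(j/s)^{\theta'}.$$
Multiply by $\Gamma_s$ and sum over $s_0\le s<n$. Sum the $G$-terms by parts, using (3.13) and $|\tau_{s+1}\Gamma_{s+1}-\tau_s\Gamma_s|\le Ks^{\kappa-2}$. This yields
$$E_n\le KR_n^2\Big[(j/n)^\kappa+(j/n)^{\theta'}+\sum_{s=s_0}^n\frac1s(s/n)^\kappa(j/s)^{\theta'}\Big].$$
As $\theta_1\le\kappa$ and $\theta_1<\theta'$, the last sum is at most
$$(j/n)^{\theta_1}\sum_{s\ge s_0}s^{-1}(j/s)^{\theta'-\theta_1}\le K(j/n)^{\theta_1}.$$
Hence (3.9) holds for $\theta_1$. $\square$

Lemma 3.3 with $\theta=\min\{\kappa,1\}$, together with the logarithmic bound on $R_n$, gives
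$$\sum_k\eta_k\le KR^2. \tag{3.15}$$
We can now remove the logarithm. Put $Q_{k_0-1}=0$ and
$$Q_s=\frac1{\Gamma_s}\sum_{r=k_0}^s\Gamma_r(\ell_r+\tau_rN_r),\qquad S_s=\sum_{r=k_0}^s\Gamma_rU(r,s),\qquad\rho_s=\frac{\tau_s}{\Gamma_{s-1}},$$
$$\mathcal E_s=\frac{U_s}{1+\kappa}-Q_{s-1}+\rho_sS_s .$$

**Lemma 3.4.** (Boundedness) *We have $\sup_nR_n\le KR$, and $\{\mathcal E_s\}$ converges. Moreover, $\limsup_s(X_{s+1}+Q_s)\le0$ and*
$$\sum_s\frac1{s^2}\sum_{r=k_0}^s(r/s)^\kappa\|u_s-u_r\|^2<\infty. \tag{3.16}$$

*Proof.* Multiplying (3.4) by $\Gamma_k$ and summing gives
$$X_{s+1}+Q_s\le\Gamma_s^{-1}\Big(X_{k_0}+K\sum_{r=k_0}^s\Gamma_r\eta_r\Big). \tag{3.17}$$
By (3.15) and dominated convergence, the right side is at most $KR^2$ and tends to zero.

Now multiply (3.3) by $\Gamma_r$ and sum over $k_0\le r\le s$. The $X$-terms telescope to $\Gamma_sX(s+1,s)-X(k_0,s)$. Each of $X(k_0,s)$, $|\ell_s|$ and $|N_s|$ is at most $KR_s^2$. Hence (3.8) gives
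$$\Gamma_s\Big(Q_s-N_s-\frac{s+1}{1+\kappa}\ell_s\Big)+S_{s+1}-S_s\le KR_s^2+K\sum_{r=k_0}^s\Gamma_r(\eta_r+\eta_s). \tag{3.18}$$
The recursion $Q_s=(1-\tau_s)Q_{s-1}+\ell_s+\tau_sN_s$ and the relation $s\tau_s=\kappa$ imply
$$\tau_s\Big(Q_s-N_s-\frac{s+1}{1+\kappa}\ell_s\Big)=(1-\tau_s)\Big(\frac{\ell_s}{1+\kappa}-Q_s+Q_{s-1}\Big).$$
Multiply (3.18) by $\rho_s$, and use this identity and (3.5). We obtain
$$\mathcal E_{s+1}+(\rho_s-\rho_{s+1})S_{s+1}\le\mathcal E_s+\pi_s, \tag{3.19}$$
where
$$\pi_s=K\Big(\rho_sR_s^2+\eta_s+\rho_s\sum_{r=k_0}^s\Gamma_r\eta_r\Big).$$
Since $\rho_s\le Ks^{-1-\kappa}$, we have $\Gamma_r\sum_{s\ge r}\rho_s\le K$. Thus $\sum_s\pi_s\le KR^2$.

As $\mathcal E_{k_0}\le R^2$, it follows that $\mathcal E_s\le KR^2$ for all $s$. By (3.17),
$$0\le\frac{U_s}{1+\kappa}+X_s\le\mathcal E_s+KR^2 .$$
This bounds $\|z_s-z_*\|$ by $KR$ and bounds $\mathcal E_s$ from below. Therefore (3.19) shows that $\mathcal E_s$ converges and that $\sum_s(\rho_s-\rho_{s+1})S_{s+1}<\infty$. Finally,
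$$\rho_s-\rho_{s+1}=\frac{1+\kappa}{s+1}\rho_s\ge K^{-1}s^{-2-\kappa},$$
which gives (3.16). $\square$

**Theorem 3.1.** *Under Conditions (i)–(iii), the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 3.1 converge strongly to $x^*$. The sequence $\{z_k\}$ converges weakly to some $z^*\in\Omega$, and $J_{\gamma B}z^*=x^*$.*

*Proof.* By Lemmas 3.3 and 3.4, all the iterates are bounded and $d_k\to0$.

(1) By (3.6), $f(y_k)+g(x_k)+h(x_k)\to\min\Phi$. Weak lower semicontinuity and Lemma 2.4 show that all weak cluster points of $\{x_k\}$ lie in $Z$. Hence $\liminf N_k\ge0$.

(2) We claim that, for every $T>1$,
$$\max_{s/T\le r\le s}\|u_s-u_r\|\to0\qquad(s\to\infty). \tag{3.20}$$
Otherwise there are $\xi>0$ and such pairs $(r,s)$, with $s$ arbitrarily large, for which $\|u_s-u_r\|\ge\xi$. By (3.9) with a positive exponent, there is a fixed $t\in(0,1)$ such that $\|u_{s'}-u_{r'}\|\ge\xi/2$ whenever
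$$(1-t)r\le r'\le r,\qquad s\le s'\le(1+t)s.$$
These pairs contribute a fixed positive amount to arbitrarily remote tails of (3.16), a contradiction.

Taking $r=*$ in (3.2) gives $\langle x_k-x^*,u_k-u_*\rangle\to0$, so $U_k=\frac12\|u_k-u_*\|^2+o(1)$. Also $U(r,s)\le KR\|u_s-u_r\|$ by Lemma 2.5. Thus (3.20) holds with $|U_s-U_r|$ or $U(r,s)$ in place of $\|u_s-u_r\|$.

(3) Insert (3.5) in the definition of $Q_s$ and sum by parts:
$$Q_s\ge\sum_{r=k_0}^s\frac{\tau_r\Gamma_r}{\Gamma_s}\big(U_{s+1}-U_r+N_r\big)-o(1).$$
The weights sum to at most $1$, and those with $r<s/T$ sum to $O(T^{-\kappa})$. Parts (1) and (2) therefore give $\liminf Q_s\ge0$. Since $X_s\ge0$ and $\limsup(X_{s+1}+Q_s)\le0$, both $X_s$ and $Q_s$ tend to zero. In particular $x_k\to x^*$, and hence $y_k\to x^*$.

(4) The weights $\rho_s\Gamma_r$, $r\le s$, have bounded sum, and those with $r<s/T$ sum to $O(T^{-1-\kappa})$. So $\rho_sS_s\to0$ by part (2). Since $\mathcal E_s$ converges, so do $U_s$ and $\|z_s-z_*\|^2=2(X_s+U_s)$.

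The point $z_*\in\Omega$ was arbitrary. By (3.1) and Lemma 2.2, every weak cluster point of $\{z_k\}$ belongs to $\Omega$. Lemma 2.3 completes the proof. $\square$

### 3.3. The rate of convergence

**Theorem 3.2.** *Assume Conditions (i)–(iii), and put $\kappa=\lambda\gamma c$ and $\sigma=\min\{1,(2+\kappa)/4\}$. For every $z_*\in\Omega$ and $k\ge k_0$, Algorithm 3.1 satisfies*
$$\|y_k-x_k\|\le K\big(\|z_{k_0}-z_*\|+\|Fx^*\|\big)\,k^{-\sigma}, \tag{3.21}$$
*where $K$ depends only on $\gamma/\beta,\lambda,\kappa,k_0,L$. Moreover,*
$$|f(y_k)+g(x_k)+h(x_k)-\min\Phi|=O(k^{-\sigma}).$$
*If $\kappa>2$, both quantities are $o(1/k)$.*

*Proof.* By (3.6) and Theorem 3.1, the objective error is $O(\|d_k\|)+o(1/k)$. It suffices to treat $d_k$. For $\kappa<2$, apply Lemma 3.3 with $\theta=\kappa$, and then Lemma 3.4.

Let $\kappa\ge2$. Write $\Delta$ for the forward difference, and put $V_k=\|\Delta z_k\|^2=\lambda^2\|d_k\|^2$ and $\Theta_k=\Theta(k,k+1)$. We have
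$$\lambda\Delta e_k=\tau_k(Fx_{k+1}-Fx_k)-\frac{\kappa}{k(k+1)}Fx_{k+1},\qquad\|\Delta e_k\|\le\frac{K\sqrt{\eta_k}}k,$$
and $\langle Fx_{k+1},\Delta x_k\rangle\le\Delta N_k+LV_k$. Apply (3.2) to $(k,k+1)$ and multiply by $k(k+1)$:
$$\begin{aligned}k(k+1)V_{k+1}-(k-1)kV_k\le{}&2kV_k-2\kappa k\|\Delta x_k\|^2-\nu k^2\Theta_k\\&+2\kappa\Delta N_k+K\eta_k .\end{aligned} \tag{3.22}$$

Since $\lambda d_k=\Delta x_k+\Delta u_k$, inequality (3.7) for the same pair gives
$$\Delta\ell_k\ge\|\Delta u_k\|^2-\|\Delta x_k\|^2-\tau_k\Delta N_k-K\sqrt{\eta_k+\eta_{k+1}}\big(\sqrt{\Theta_k}+\|\Delta e_k\|\big).$$
Also $0\le\langle\Delta x_k,\Delta u_k\rangle\le\sqrt{V_k\Theta_k}$. Expanding $V_k$ and using Young's inequality, we get
$$2kV_k\le4k\|\Delta x_k\|^2+2k\Delta\ell_k+2\kappa\Delta N_k+\tfrac\nu2k^2\Theta_k+K(\eta_k+\eta_{k+1}). \tag{3.23}$$
By (3.5), (3.6) and (3.15),
$$\sum_{k=k_0}^{n-1}k\Delta\ell_k=(n-1)\ell_n-(k_0-1)\ell_{k_0}-\sum_{k=k_0}^{n-1}\ell_k\le KR\big(n\|d_n\|+R\big). \tag{3.24}$$
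Insert (3.23) in (3.22) and sum:
$$n(n-1)V_n+\sum_{k=k_0}^{n-1}\Big[(2\kappa-4)k\|\Delta x_k\|^2+\tfrac\nu2k^2\Theta_k\Big]\le KR\big(n\|d_n\|+R\big).$$
The bracket is nonnegative, so $n\|d_n\|\le KR$.

If $\kappa>2$, the same inequality shows that $\sum k\|\Delta x_k\|^2$ and $\sum k^2\Theta_k$ are finite. Then (3.23) and (3.24) give $\sum k\|d_k\|^2<\infty$. For fixed $t\in(0,\frac12)$, it follows that $\min_{(1-t)n\le k\le n}\|d_k\|=o(1/n)$. By (3.12), $\limsup n\|d_n\|\le KRt$. Let $t\to0$. $\square$

## 4. THE PARAMETERIZED PRIMAL-DUAL ALGORITHM

The results carry over to Yan's primal-dual method [20], which for $h=0$ is the Chambolle–Pock method. Let $g,h,\omega$ be functions of the types in Conditions (i)–(iii). Let $D:H\to H'$ be a bounded linear operator into a Hilbert space, and let $\phi$ be proper, convex and lower semicontinuous on $H'$.

**Algorithm 4.1. Initialization:** Choose $0<\gamma<2\beta$ and $\mu>0$ with $\gamma\mu\|D\|^2<1$. Choose $c,k_0$ as before, and $(z_{k_0},v_{k_0})\in H\times H'$.

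**Iterative steps:** For $k\ge k_0$:

**Step 1.** $x_k=J_{\gamma\partial g}z_k$ and $w_k=x_k-\gamma Cx_k-\gamma\varepsilon_kFx_k$.

**Step 2.** $v_{k+1}=J_{\mu\partial\phi^*}\big((I-\gamma\mu DD^*)v_k+\mu D(x_k+w_k-z_k)\big)$.

**Step 3.** $z_{k+1}=w_k-\gamma D^*v_{k+1}$.

**Theorem 4.1.** *Suppose $Zer(\partial g+\nabla h+D^*\partial\phi\,D)\ne\emptyset$. Then $x_k$ converges strongly to the minimizer of $\omega$ over $\operatorname{argmin}(g+h+\phi\circ D)$, and $(z_k,v_k)$ converges weakly. Moreover,*
$$\|\Delta z_k\|+\|\Delta v_k\|=O\big(k^{-\min\{1,(2+\gamma c)/4\}}\big),$$
*and this quantity is $o(1/k)$ if $\gamma c>2$.*

*Proof.* We use the lifting of O'Connor and Vandenberghe [21]. The operator $M=((\gamma\mu)^{-1}I-DD^*)^{1/2}$ is invertible. On $H\times H'$, put $\tilde D(x,x')=Dx+Mx'$ and
$$\tilde f=\phi\circ\tilde D,\qquad\tilde g=g(x)+\iota_{\{0\}}(x'),\qquad\tilde h=h(x),\qquad\tilde\omega=\omega(x)+\tfrac12\|x'\|^2,$$
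where $\iota$ denotes an indicator function. These functions satisfy Conditions (i)–(iii). Since $\tilde D\tilde D^*=(\gamma\mu)^{-1}I$,
$$J_{\gamma\partial\tilde f}\,w=w-\gamma\tilde D^*J_{\mu\partial\phi^*}(\mu\tilde Dw).$$
Substitution shows that $\tilde z_k=(z_k,-\gamma Mv_k)$ follows Algorithm 3.1 with $\lambda=1$ and $\tilde x_k=(x_k,0)$. Apply Theorems 3.1 and 3.2. $\square$

## 5. EXAMPLES AND SHARPNESS

In this section $h=0$ and $F=I$. By scaling, we take $\gamma=1$.

**Example 5.1.** (The exponent is exact) *Fix admissible $\lambda,c,k_0$. For every large $n$, there is a problem given by two lines in $\mathbb R^2$ with $R=1$ and $\|y_n-x_n\|\ge K^{-1}n^{-\sigma}$.*

As in the lower bounds of [2], we use lines meeting at a small angle $\vartheta$. Identify $\mathbb R^2$ with $\mathbb C$. Let $g$ and $f$ be the indicators of $\mathbb R$ and $e^{i\vartheta}\mathbb R$, and let $z_{k_0}=i$. Then $x^*=z_*=0$, and
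$$d_k=i\sin\vartheta\,e^{i\vartheta}z_k-\varepsilon_k\cos\vartheta\,e^{i\vartheta}\operatorname{Re}z_k. \tag{5.1}$$
The map $z\mapsto z-\tau_k\operatorname{Re}z$ is nonexpansive and fixes $i$, so
$$|z_{k+1}-i|\le|z_k-i|+K\vartheta|z_k|.$$
Hence there is a fixed $t\in(0,1)$ such that, for all small $\vartheta$, we have $|z_k-i|\le\frac12$ up to $k_1=\lceil t/\vartheta\rceil$.

For $k_1\le k\le\vartheta^{-2}$, write $z_k=|z_k|e^{i\psi_k}$. Here $\tau_k=O(\vartheta)$, and (5.1) gives
$$\log\frac{z_{k+1}}{z_k}=i\lambda\vartheta-\frac{\kappa}{2k}\big(1+e^{-2i\psi_k}\big)+O(\vartheta^2). \tag{5.2}$$
The imaginary part yields
$$\sin2\psi_{k+1}-\sin2\psi_k=2\lambda\vartheta\cos2\psi_k+O(1/k).$$
Summation by parts then bounds $\sum_{k=k_1}^{n-1}k^{-1}\cos2\psi_k$ by $O(1/(\vartheta k_1))=O(1)$. Summing the real part of (5.2), we obtain
$$|z_n|\ge K^{-1}(\vartheta n)^{-\kappa/2}\qquad(k_1\le n\le\vartheta^{-2}).$$

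By (5.1), $|d_n|\ge(\sin\vartheta-c/n)|z_n|$. The choice $\vartheta=n^{-1/2}$ gives $|d_n|\ge K^{-1}n^{-(2+\kappa)/4}$. The choice $\vartheta=(2c+2)/n$ gives $|d_n|\ge K^{-1}/n$. Thus (3.21) has the exact worst-case order for every $\kappa>0$.

**Example 5.2.** (No other power law works) *Run Algorithm 3.1 with $\varepsilon_k=c/k^p$, where $p>0$ and $p\ne1$. Then the conclusion of Theorem 3.1 fails for some convex problem in $\mathbb R^2$ with $Z\neq\emptyset$.*

For $p>1$, take $f=g=0$. Then $z_{k+1}=(1-\lambda\varepsilon_k)z_k$, so $x_k=z_k$ has a nonzero limit if $z_{k_0}\ne0$.

For $p<1$, choose an integer $m>1/(1-p)$ and put $\varphi(\xi)=\max\{1-\xi,0\}^m$. Let $g$ be the indicator of $\mathbb R\times\{0\}$, and let $f$ be the indicator of the epigraph of $\varphi$. Then $Z=[1,\infty)\times\{0\}$ and $x^*=(1,0)$.

Write $z_k=(\xi_k,\zeta_k)$ and $y_k=(\xi_k',t_k)$. Suppose that $\{z_k\}$ is bounded and $\xi_k\to1$. Since $\Delta\zeta_k=\lambda t_k\ge\lambda\varphi(\xi_k')$, we have $\sum\varphi(\xi_k')<\infty$. The vectors $a_k$ are bounded normals to the epigraph at $y_k$, so their first coordinates are $O(\varphi(\xi_k')^{1-1/m})$. Sum the first coordinate of (3.1) and apply Hölder's inequality:
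$$\sum_{k\le n}\varepsilon_k\xi_k=O(n^{1/m}).$$
The left side has order $n^{1-p}$, a contradiction.

In this problem both normal cones are vertical at every point of $Z$. Hence $Zer(A+B+\varepsilon I)=\emptyset$ for every $\varepsilon>0$, and the iteration (1.3) has no fixed point for any $\alpha<2$. Nevertheless, Theorems 3.1 and 3.2 apply to it with $\alpha_k=2-c/k$.

**Example 5.3.** (Monotonicity is not enough) Let $\lambda=1$.

(a) *The acceleration fails.* On $\mathbb C$, let $B$ be the normal cone of $\{0\}$ and let $Az=i\cot\vartheta\,z$. Then $x_k=0$, so the parameter has no effect. Starting from $z_{k_0}=1$, we get
$$|d_n|=\sin\vartheta\,(\cos\vartheta)^{n-k_0}.$$
For $\vartheta=n^{-1/2}$, this has order $n^{-1/2}$.

(b) *The governing sequence can be unbounded.* Let $\varepsilon_k=c/k$, and let $B$ be the normal cone of $\mathbb R\times\{0\}$. Put
$$\xi_k=1-\frac1{\log k},\qquad\zeta_k=\log\log\log k,\qquad q_k=\Delta\xi_k+\frac{c\,\xi_k}k,$$
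$$y_k=(\xi_{k+1},\Delta\zeta_k),\qquad a_k=(-q_k,-\zeta_{k+1}).$$
If $k_0$ is large, then for $k\ge k_0$ the sequences $\xi_k,\zeta_k$ increase and $q_k,\Delta\zeta_k$ decrease. Moreover,
$$\langle y_k-(1,0),a_k\rangle=\frac{c+o(1)}{k\log k}\ge0 .$$
The pairs $(y_k,a_k)$, together with $((1,0),0)$, therefore form a monotone set. Let $A$ be a maximally monotone extension of it. Then $(1,0)\in Zer(A+B)$. By (3.1), the algorithm started at $(\xi_{k_0},\zeta_{k_0})$ generates the unbounded sequence $z_k=(\xi_k,\zeta_k)$.
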